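\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decentralized optimization over partially time-varying networks:\\ nearly tight communication bounds}
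\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smooth strongly convex decentralized optimization, a network with condition number $\chi$ costs a factor $\sqrt\chi$ in communication if it is static, and a factor $\chi$ if it changes arbitrarily.
We consider undirected networks, connected in every round, in which some agents are stable and others are not.
Each agent has its own concave bound on how much the weights of its links can change in a given time.
For every family of such bounds we give an explicit network factor $T$.
First-order methods of the usual linear-span class need $\Omega(T\sqrt\kappa\log(1/\eps))$ rounds in the worst case, where $\kappa$ is the condition number of the objective.
A randomized method needs $O(T\log(2+n/T)\sqrt\kappa\log(\kappa/\eps))$ rounds for $n$ agents.
It sends one vector and at most $T$ scalars per link and round, and it allows a common affine constraint.
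For example, if $r\ge1$ agents rewire arbitrarily among themselves and all other links are fixed, then $T\asymp\min\{\chi,\sqrt{r\chi}\}$, whether or not the fixed links connect the network.
\end{abstract}

\section{Introduction}
Many distributed systems are neither static nor entirely unpredictable.
Wired clusters are joined by wireless gateways, fixed sensors share a network with vehicles, and some devices lose connections much more often than others.
The complexity theory of decentralized optimization describes the two extremes.
Let $\kappa$ be the condition number of the objective and $\chi$ that of the network.
The optimal number of communication rounds is of order $\sqrt\chi\sqrt\kappa\log(1/\eps)$ on static networks \cite{scaman,opapc}, and of order $\chi\sqrt\kappa\log(1/\eps)$ on time-varying ones \cite{kovalev,lilin}.

Both behaviors occur in the work of Yarmoshik, Rogozin and Gasnikov \cite{source} on affine constraints; see \cite{coupled,mixed} for later results on static graphs.
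Building on \cite{salim}, they represent a constraint as a static inner network placed in every node of a time-varying outer network.
The two levels then have separate costs: a square root for the static level and a first power for the varying level.
Other works restrict the changes of the graph.
Acceleration is possible if the permanent links form a connected graph, with a rate governed by the spectral gap of that graph \cite{metelev1}.
It is impossible in general, even if only two edges change per round \cite{metelev2}.
The windowed method of \cite{wave} gives bounds between $\sqrt\chi$ and $\chi$ in two models of slow variation.

These results do not determine the cost of a network whose stable and unstable parts are combined arbitrarily.
For instance, the permanent links may be disconnected while a few agents replace their other links in every round.
We answer this question up to a logarithmic factor.
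Every agent $i$ is given a concave function $\beta_i(t)$ that bounds the change of its link weights over $t$ rounds.
From these functions and $\chi$ we compute a number $T\in[\sqrt\chi,\chi]$, see \eqref{eq:T}.
Theorem~\ref{thm:lower} shows that the factor $T$ is necessary for linear-span methods.
Theorem~\ref{thm:main} shows that the factor $T\log(2+n/T)$ is sufficient for a randomized method on $n$ agents.

The two-level network of \cite{source} may suggest that the stable and the unstable parts contribute additively.
In general they do not.
With $r\le\chi$ unstable agents the factor is $\sqrt{r\chi}$, rather than $\sqrt\chi+r$.
Thus a polynomial acceleration survives $\chi^{1-c}$ arbitrarily behaving agents, for any fixed $c>0$ and $n$ polynomial in $\chi$.
If the amplitudes of the changes have a bounded sum over the agents, then $T=O(\chi^{2/3})$.
Every exponent between $1/2$ and $1$ occurs for some family of bounds (Section~\ref{sec:cases}).

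The main step is a bound on the time that information needs to cross such a network (Theorem~\ref{thm:flood}).
It extends the spectral diameter bound of Alon and Milman \cite{alon} and uses their test-function method.
To keep messages short, we combine it with a Chebyshev recursion that tolerates lost links and with random linear network coding \cite{ho,haeupler}.

\subsection{Basic definitions and assumptions}
\begin{itemize}
\item For a differentiable function $f$ put $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. The function is \textit{$\mu$-strongly convex} and \textit{$L$-smooth} if $\frac\mu2\sqn{x-y}\le D_f(x,y)\le\frac L2\sqn{x-y}$ for all $x,y$.
\item Such a function satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\sqn{\nabla f(x)-\nabla f(y)}\le2L\,D_f(x,y).
\end{equation}
\end{itemize}

\textbf{Notation}
\begin{itemize}
\item Bold letters denote stacks $\bx=(x_i)_i$ of local vectors $x_i\in\R^d$. An $n\times n$ matrix $M$ acts on a stack as $M\otimes I_d$.
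\item $\one\in\R^n$ is the all-ones vector, and $P=I-\frac1n\one\one^\top$.
\item Constants in $O$, $\Omega$ and $\asymp$ are absolute unless stated otherwise.
\end{itemize}

\section{Problem formulation}
\subsection{Objective and constraints}
The agents form a finite set $V\subset\N$ of size $n$. They solve
\begin{equation}\label{eq:problem}
\min_{\bx}\ F(\bx)=\sum_{i\in V}f_i(x_i)\qquad\text{s.t.}\quad Ax_i=b,\quad x_i=x_j\quad(i,j\in V).
\end{equation}
The function $f_i$ is known only to agent $i$. It is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$.
The system $Ax=b$ is consistent and the same for all agents; it may be absent.
We write $\chi_A$ for the ratio of the largest to the smallest positive eigenvalue of $A^\top A$.

Let $\bx^*$ be the solution. All methods start at zero, and $\bx$ is an \textit{$\eps$-solution} if
\[
\E\sqn{\bx-\bx^*}\le\eps R^2,\qquad R^2=\sqn{\bx^*}+\sqn{\nabla F(\bx^*)}/L^2 .
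\]

\subsection{Decentralized communication}
In communication round $k=0,1,\dots$ the network is an undirected graph $G(k)$ on $V$.
Its weights $w_{ij}(k)=w_{ji}(k)$ are positive on edges and zero otherwise.
The gossip matrix is the Laplacian $W(k)$, given by $x^\top W(k)x=\sum_{i<j}w_{ij}(k)(x_i-x_j)^2$. We assume
\begin{equation}\label{eq:spectrum}
\chi^{-1}P\preceq W(k)\preceq P\qquad\text{for all }k.
\end{equation}
In particular, each $G(k)$ is connected and all weighted degrees are at most $1$.
The sequence is fixed in advance, but an agent learns its links and their weights only when the round begins.

\begin{definition}\label{def:profile}
A \textit{volatility profile} is a sequence of nondecreasing concave functions $\beta_i:[0,\infty)\to[0,1]$, $i\in\N$.
A network is \textit{admissible} for $\chi$ and this profile if it satisfies \eqref{eq:spectrum} and
\begin{equation}\label{eq:volatility}
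\sum_{j\ne i}\big(w_{ij}(k)-w_{ij}(k')\big)_+\le\beta_i(|k-k'|)\qquad\text{for all }i\in V\text{ and all }k,k'.
\end{equation}
\end{definition}

An agent with $\beta_i\equiv0$ has fixed links, while $\beta_i\equiv1$ imposes nothing.
A constant function limits the amplitude of the changes, and $\beta_i(t)=\min\{1,s_it\}$ limits their speed.
No link is required to be permanent.

For $\ell\in\N$ define the set of \textit{unstable agents} at time scale $\ell$ and their effective number:
\[
H(\ell)=\{i\in\N:\ \beta_i(\ell)>\ell^{-2}\},\qquad
\Lambda(\ell)=\sum_{i\in H(\ell)}\min\{1,\ell\beta_i(\ell)\}.
\]
The \textit{network factor} is
\begin{equation}\label{eq:T}
T=\frac{\chi}{\ell_*},\qquad
\ell_*=\max\big\{\ell\in\N:\ \ell^2\max\{1,\Lambda(\ell)\}\le\chi\big\}.
\end{equation}
Since $H(1)$ is empty, $\ell_*$ is well defined and $\sqrt\chi\le T\le\chi$.
Every term of $\Lambda(\ell)$ is at least $1/\ell$, so
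\begin{equation}\label{eq:H}
|H(\ell_*)|\le\ell_*\Lambda(\ell_*)\le T.
\end{equation}

\section{Lower bounds}
We use the linear-span model of \cite{scaman,kovalev,source}.

\begin{definition}\label{def:alg}
In a \textit{first-order decentralized algorithm}, agent $i$ has a memory $\cM_i$, which is a linear subspace of $\R^d$ and is initially $\{0\}$. Three operations enlarge the memories.
\begin{enumerate}
\item Local computation adds $\nabla f_i(x)$ and $\nabla f_i^*(x)$ for $x\in\cM_i$, where $f_i^*$ is the conjugate function.
\item Communication round $k$ adds to $\cM_i$ the memories of the neighbors of $i$ in $G(k)$.
\item Matrix multiplication adds $A^\top b$ and $A^\top Ax$ for $x\in\cM_i$.
\end{enumerate}
The output of agent $i$ must belong to $\cM_i$.
\end{definition}

This class allows randomization, messages of any size and knowledge of all future graphs.

\begin{theorem}\label{thm:lower}
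Let $\chi\ge9$, $\kappa\ge2$ and $0<\eps\le10^{-6}$.
For every volatility profile there are an admissible network with at most $T$ agents and a quadratic problem \eqref{eq:problem} without affine constraints, in a suitable dimension $d$, on which every first-order decentralized algorithm needs
\[
\Omega\Big(T\sqrt\kappa\log\frac1\eps\Big)\quad\text{communication rounds}
\]
to find an $\eps$-solution.
\end{theorem}

The network is a fixed path cut into segments of length $\ell_*+1$, with the unstable agents distributed among the segments.
Varying links keep the parts behind and ahead of a traveling message well connected, but never let the message overtake.
All proofs are in the Appendix.

\section{Accelerated averaging}
We first show that no admissible network can delay information for much longer.

\begin{theorem}\label{thm:flood}
There is an integer $T_n=O(T\log(2+n/T))$, depending only on $T$ and $n$, with the following property.
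Take an admissible network with $n$ agents.
Let $k_0<k_1<\cdots$ be all rounds from some moment on, with at most $T$ rounds deleted.
Let $I_0\subseteq V$ be nonempty, and let $I_{t+1}$ consist of $I_t$ and its neighbors in $G(k_t)$.
Then $I_{T_n}=V$.
\end{theorem}

With messages of unlimited size this already gives an upper bound, since the agents can forward all $n$ gradients to everybody.
Algorithm~\ref{alg:mix} needs only one vector per message.

Put $\ell=\ell_*$ and $H=H(\ell)\cap V$.
Let $Z$ be the diagonal matrix with $Z_{ii}=0$ for $i\in H$ and $Z_{ii}=1$ otherwise.
Let $W(k,k')$ be the Laplacian with weights $\min\{w_{ij}(k),w_{ij}(k')\}$.
It can be applied in round $k'>k$ if the agents remember their neighbors and weights from round $k$.
The agents know $n$, $\chi$, $\ell$ and $|H|$, and each knows whether it is in $H$ and its index there.

\begin{algorithm}[ht]
\caption{Averaging procedure $\Phi(\bv)$}\label{alg:mix}
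\begin{algorithmic}[1]
\REQUIRE $\bv$; $\sigma=10^{-5}$, $\eta=1/480$, $K=\lceil C\chi/\ell^2\rceil$ with an absolute constant $C$
\STATE All agents learn $c=v_J$ for a uniformly random agent $J$\label{line:first}
\STATE $\bu^0=\bv-\one\otimes c$
\FOR{$j=0,\dots,K-1$}
\STATE Let $k$ be the current round; $\bg=\sigma W(k)Z\bu^j$, $\bs^0=0$, $\bs^1=\bg$
\FOR{$t=1,\dots,\ell-1$}
\STATE $\bs^{t+1}=2\bs^t-\bs^{t-1}+\bg-\sigma W(k,k+t)Z\bs^t$\label{line:wave}
\ENDFOR
\STATE $\bu^{j+1}=\bu^j-\frac{\eta}{\ell+1}\sum_{t=0}^{\ell}\bs^t$
\ENDFOR
\STATE $\bu=\frac1K\sum_{j=0}^{K-1}\bu^j$
\STATE All agents learn $h=\sum_{i\in H}u_i$\label{line:last}
\RETURN $Z\bu+\one\otimes(c+h/n)$
\end{algorithmic}
\end{algorithm}

Each window of $\ell$ rounds imitates a Chebyshev recursion on the graph seen in its first round.
The vector $\bg$ is computed once, so a link that fails later affects only the correction $\bs^t$.
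The unstable agents transmit zero and collect what flows into them, and their total is redistributed at the end.
Lines~\ref{line:first} and~\ref{line:last} are implemented in Lemma~\ref{lem:coding}.
If $H$ is empty, these lines are skipped and $c=h=0$.
Windows also appear in \cite{wave}, and restricting gossip to surviving links appears in \cite{metelev1}.

\begin{theorem}\label{thm:mix}
For a sufficiently large absolute constant $C$, the following holds on every admissible network.
Algorithm~\ref{alg:mix} uses $O(T\log(2+n/T))$ rounds, with messages of one vector in $\R^d$ and at most $T$ scalars.
It preserves $\sum_iv_i$ almost surely, and
\[
\E\sqn{P\Phi(\bv)}\le\tfrac1{900}\sqn{P\bv}.
\]
If $H$ is empty, it is deterministic, uses $O(T)$ rounds and sends no scalars.
\end{theorem}

\section{Separating complexities}
The affine constraint is handled by Chebyshev acceleration, as in \cite{salim,source}.
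There is a polynomial $\pi$ of degree $O(\sqrt{\chi_A})$ such that $|1-\lambda\pi(\lambda)|\le1/30$ for all positive eigenvalues $\lambda$ of $A^\top A$.
Let $\Pi$ be the procedure that applies $\Phi$ and then, at every agent, the map
\[
x\mapsto x-\pi(A^\top A)A^\top(Ax-b).
\]
Algorithm~\ref{alg:main} uses $\Pi$ as an inexact projection in Nesterov's method and carries a correction $\bp^t$ between iterations.
Schemes of this type are known \cite{mudag,lilin}.
We include a short analysis because here $\Pi$ is random and also handles the constraint.

\begin{algorithm}[ht]
\caption{Accelerated method with inexact projection}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\bx^{-1}=\bx^0=\bp^0=0$, $\gamma=1/(4L)$, $\tau=\sqrt{\gamma\mu}$
\FOR{$t=0,1,\dots$}
\STATE $\by^t=\bx^t+\frac{1-\tau}{1+\tau}(\bx^t-\bx^{t-1})$, \quad $\bg^t=\nabla F(\by^t)$
\STATE $\bx^{t+1}=\Pi(\by^t-\gamma\bg^t-\bp^t)$
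\STATE $\bp^{t+1}=\by^t-\gamma\bg^t-\bx^{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$. On every admissible network with $n$ agents, Algorithm~\ref{alg:main} finds an $\eps$-solution of \eqref{eq:problem} using
\begin{align*}
&N=O\big(\sqrt\kappa\log(\kappa/\eps)\big)&&\text{gradient evaluations per agent},\\
&O\big(NT\log(2+n/T)\big)&&\text{communication rounds},\\
&O\big(N\sqrt{\chi_A}\big)&&\text{multiplications by }A^\top A.
\end{align*}
The messages are as in Theorem~\ref{thm:mix}. If $H$ is empty, the method is deterministic and uses $O(NT)$ rounds.
\end{theorem}

Under the conditions of Theorem~\ref{thm:lower} and for $\eps\le1/\kappa$, the worst-case communication complexity over admissible networks with at most $n$ agents, $n\ge T$, is therefore determined up to the factor $\log(2+n/T)$.
The other two counts have the order that is necessary already for a single agent \cite{nesterov,salim}.

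\section{Special cases}\label{sec:cases}
Table~\ref{tab:cases} evaluates \eqref{eq:T} for several profiles. The first two rows recover the known factors.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Profile & Order of $T$\\
\midrule
$\beta_i\equiv0$ & $\sqrt\chi$\\
$\beta_i\equiv1$ & $\chi$\\
$\beta_i\equiv a$ & $\sqrt\chi+\chi\sqrt a$\\
$\beta_i\equiv1$ for $i\le r$, zero otherwise & $\min\{\chi,\sqrt{r\chi}\}$\\
$\beta_i\equiv a$ for $i\le r$, zero otherwise & $\sqrt\chi+\min\{\chi\sqrt a,\ \sqrt{r\chi},\ (ra\chi^2)^{1/3}\}$\\
$\beta_i\equiv i^{-p}$ & $\chi^{2/(p+2)}$ if $p<1$; \ $\chi^{(p+1)/(2p+1)}$ if $p>1$\\
$\beta_i(t)=\min\{1,t\,i^{-p}\}$ & $\chi^{3/(p+3)}$ if $p<1$; \ $\chi^{(p+2)/(2p+2)}$ if $p>1$\\
\bottomrule
\end{tabular}
\caption{Network factors for $0<a\le1$, $r\ge1$ and $p>0$. In the last two rows the constants depend on $p$. In the first three rows $H$ is empty, so there is no logarithmic gap.}
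\label{tab:cases}
\end{table}

In the fifth row, an integer $\ell\le\sqrt\chi$ satisfies the condition in \eqref{eq:T} exactly when $a\ell^2\le1$, or $r\ell^2\le\chi$, or $ra\ell^3\le\chi$.
The second, third and fourth rows follow by taking $r=\infty$ or $a=1$.
In the sixth row, for $\ell\ge2$,
\[
\Lambda(\ell)=\sum_{i<\ell^{2/p}}\min\{1,\ell i^{-p}\},
\]
which has order $\ell^{2/p-1}$ for $p<1$ and $\ell^{1/p}$ for $p>1$.
In the last row the corresponding orders are $\ell^{3/p-1}$ and $\ell^{2/p}$.
Finally, if the $\beta_i$ are constants with sum $B$, then $\Lambda(\ell)\le B\ell$ and hence $T=O(\sqrt\chi+B^{1/3}\chi^{2/3})$.

\section{Conclusion}
Up to a logarithmic factor, the acceleration available in the worst case for a volatility profile is the time scale $\ell_*$ of \eqref{eq:T}.
This is the largest $\ell\le\sqrt\chi$ for which the effective number of unstable agents is at most $\chi/\ell^2$, the number of windows needed for averaging.

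We do not know whether the factor $\log(2+n/T)$ can be removed when $H$ is nonempty.
The algorithm is meant as a complexity result: its constants are large, and its decoding step uses exact real arithmetic.
Directed networks, agent-dependent affine constraints and adaptation to an unknown profile are not treated here.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}
For agents placed along a path, we say that an edge \textit{jumps over} a position if its endpoints lie strictly on different sides of that position.

\begin{lemma}\label{lem:network}
Let $\chi\ge9$. There are an integer $m$ with $T/1152\le m\le T/3$ and an admissible network, with agents at positions $1,\dots,3m$, that has the following property.
Divide the rounds into phases $1,2,\dots$ of length $m$.
In the $t$-th round of an odd phase no edge jumps over position $m+t$.
In the $t$-th round of an even phase no edge jumps over position $2m+1-t$.
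\end{lemma}

\begin{proof}
In this proof $\ell=\ell_*+1$ and $q=\chi/\ell^2$, so that $q\ell\le T\le2q\ell=2\sqrt{q\chi}$.

If $q<576$, then $T<48\sqrt\chi$. Take $m=\lfloor\sqrt\chi/3\rfloor\ge\sqrt\chi/6$ and the static path on $3m$ agents with weights $1/4$.
Its positive eigenvalues lie between $\sin^2(\pi/(6m))\ge(3m)^{-2}\ge1/\chi$ and $1$, so it has all the required properties.

Now let $q\ge576$. The maximality of $\ell_*$ gives $\Lambda(\ell)>q$.
Put $M=3\lfloor q/288\rfloor\ge6$ and $m=M\ell/3$. Then $T/1152\le m\le T/3$.

\textit{Segments.}
The terms of $\Lambda(\ell)$ lie in $[1/\ell,1]$.
Collect them into groups, closing a group as soon as its sum reaches $1$.
A group has at most $\ell$ terms and sum less than $2$, so we can form $M$ disjoint groups of agents.
Complete each group to a \textit{segment} of exactly $\ell$ agents by adding unused agents.
Normalize the terms in each group, and assign zero to the added agents.
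This gives a probability vector $(p_u)$ on each segment with
\begin{equation}\label{eq:pu}
p_u\le\ell\beta_u(\ell).
\end{equation}
Place segments $1,\dots,M$ one after another on a path with edge weights $1/8$. Let $S$ be its Laplacian.

\textit{Varying links.}
Fix $j$ with $2\le j\le M-2$.
For a segment $s$ put $s'=j-1$ if $s<j-1$, put $s'=j+2$ if $s>j+2$, and put $s'=s$ otherwise.
Whenever $s'\ne s$, join every $u$ in segment $s$ to every $v$ in segment $s'$ with weight $p_up_v/(4\ell M)$.
Let $Y_j$ be the Laplacian of these links.
None of them jumps over a position in segment $j$ or $j+1$, and the degree of $u$ in $Y_j$ is at most $p_u/(4\ell)$.
Thus all degrees in $S+Y_j$ are at most $1/2$, and $S+Y_j\preceq P$.

For the spectral gap, take $x\in\R^{3m}$. Let $\cE=8x^\top Sx$ be the sum of squared differences along the path.
Let $\bar x_s=\sum_{u\in s}p_ux_u$ and $\Sigma=\sum_s(\bar x_s-\bar x_{s'})^2$.
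By Jensen's inequality,
\[
x^\top(S+Y_j)x\ge\frac{\cE}{8}+\frac{\Sigma}{4\ell M}.
\]
Agents $u,v$ at distance at most $a$ on the path satisfy $(x_u-x_v)^2\le a\cE$.
Hence $(x_u-\bar x_s)^2\le\ell\cE$ for $u\in s$, and $(\bar x_{s'}-\bar x_j)^2\le3\ell\cE$. Therefore
\[
\sqn{Px}\le\sum_u(x_u-\bar x_j)^2\le12M\ell^2\cE+3\ell\Sigma\le96M\ell^2\,x^\top(S+Y_j)x.
\]
Since $96M\ell^2\le\chi$, the matrix $S+Y_j$ satisfies \eqref{eq:spectrum}.

\textit{Schedule.}
Suppose the position named in the lemma for round $k$ is the $a$-th position of segment $j$, where $1\le a\le\ell$.
It lies in the middle third, so $3\le j\le M-2$. Set
\[
W(k)=S+\Big(1-\frac a\ell\Big)Y_{j-1}+\frac a\ell\,Y_j .
\]
No edge jumps over this position, and \eqref{eq:spectrum} holds by convexity.
The position moves by at most one per round.
So consecutive matrices coincide or differ by $\pm(Y_{j'}-Y_{j'-1})/\ell$ for some $j'$.
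For agent $u$ and $|k-k'|=t$, the left side of \eqref{eq:volatility} is thus at most
\[
\frac{p_u}{4\ell}\min\{1,t/\ell\}\le\beta_u(\ell)\min\{1,t/\ell\}\le\beta_u(t).
\]
Here we used \eqref{eq:pu} and the fact that $\beta_u$ is nonnegative, concave and nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We split Nesterov's quadratic function over this network, as in \cite{scaman,kovalev}.
Define $\zeta>0$ by $\cosh\zeta=1+3/(\kappa-1)$. Then $e^\zeta\le8$ and $\zeta\le\sqrt{12/\kappa}$.
Let $p_0=\frac1{2\zeta}\ln\frac1{52\eps}$, and take any $d\ge2p_0$.
Write $x_{[l]}$ for the coordinates of $x\in\R^d$, with $x_{[0]}=1$, and put
\[
g_l(x)=(x_{[l]}-x_{[l+1]})^2\quad(0\le l<d),\qquad g_d(x)=(1-e^{-\zeta})x_{[d]}^2 .
\]
Every agent has the term $\frac\mu2\sqn x$.
The first $m$ agents add $\frac{L-\mu}4\sum_{l\text{ even}}g_l$, and the last $m$ agents add $\frac{L-\mu}4\sum_{l\text{ odd}}g_l$.
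These functions are $\mu$-strongly convex and $L$-smooth.
Substitution shows that their sum is minimized at $x^*_{[l]}=e^{-\zeta l}$.
Since $\norm{\nabla f_i(0)}\le L/2\le4L\norm{x^*}$, we have $R^2\le26n\sqn{x^*}$.

Let $X_p$ be the span of the first $p$ coordinate vectors.
Local computations preserve $X_p$ for odd $p$ in the first third, for even $p$ in the last third, and for all $p$ in the middle third.
Suppose all memories lie in $X_{p-1}$ at the start of an odd phase $p$.
By Lemma~\ref{lem:network} and induction on $t\le m$, after $t$ rounds of this phase and any local computations, the memories at positions greater than $m+t$ lie in $X_{p-1}$ and all others lie in $X_p$.
Even phases are symmetric.
So after $k$ rounds all memories lie in $X_p$ with $p=\lfloor k/m\rfloor+1$.

If $p<p_0$, then $p\le d/2$, and every possible output satisfies
\[
\sqn{\bx-\bx^*}\ge n\sum_{l=p+1}^de^{-2\zeta l}\ge\frac n2e^{-2\zeta p}\sqn{x^*}\ge\frac{e^{-2\zeta p}}{52}R^2>\eps R^2 .
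\]
An $\eps$-solution therefore requires $k\ge m(p_0-1)$.
For $\eps\le10^{-6}$ we have $p_0\ge2$ and $p_0=\Omega(\sqrt\kappa\log(1/\eps))$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flood}}
\begin{proof}
Put $\ell=\ell_*$ and $\nu=\chi/\ell^2=T/\ell$, so that $\nu\ge\max\{1,\Lambda(\ell)\}$.
Let $D=\lceil6\nu\rceil(2\ell-1)$. Then $6T\le D\le14T$. We claim that for every $s\ge0$
\begin{equation}\label{eq:growth}
|I_{s+D}\setminus I_s|\ge\min\{|I_s|,\ n-|I_{s+D}|\}.
\end{equation}
Let $m$ be the left side, and suppose that \eqref{eq:growth} fails.
Then $I_{s+D}\ne V$. The graphs are connected, so every step adds an agent, and $m\ge D\ge6T$.
Let $t_i=\min\{t:i\in I_t\}$ be the arrival time at agent $i$.

\textit{Good blocks.}
Split $\{s+1,\dots,s+D\}$ into $\lceil6\nu\rceil$ blocks of $2\ell-1$ consecutive integers.
We say that agent $i$ belongs to a block if $t_i$ does.
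A block with center $c$ is \textit{good} if
\begin{enumerate}
\item no agent $i\in H(\ell)$ with $\ell\beta_i(\ell)\ge1$ belongs to it, and
\item at most $\ell$ deleted rounds lie between $k_{\max\{0,c-1-\ell\}}$ and $k_{c-1+\ell}$.
\end{enumerate}
The first condition fails for at most $\Lambda(\ell)\le\nu$ blocks.
A deleted round is counted for at most two blocks, so the second fails for at most $2T/\ell=2\nu$ blocks.
Hence at least $3\nu$ blocks are good.

\textit{A test vector.}
For a good block with center $c$, define
\[
\varphi_i=\max\{-1,\min\{1,(t_i-c)/\ell\}\}.
\]
It equals $-1$ on $I_s$ and $1$ outside $I_{s+D}$.
Both sets have more than $m$ elements, so $\sqn{P\varphi}>2m$. By \eqref{eq:spectrum},
\begin{equation}\label{eq:energy-low}
\varphi^\top W(k_{c-1})\varphi>2m/\chi .
\end{equation}

We now bound the same quantity from above.
If $\varphi_i<0$, then $i\in I_{c-1}$, and every neighbor $j$ of $i$ in $G(k_{c-1})$ has $\varphi_j\le0$.
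So $|\varphi_i-\varphi_j|\le1$ on every edge of this graph.
Moreover, an edge with $\varphi_i\ne\varphi_j$ has an endpoint with $|\varphi|<1$, that is, an endpoint in the block.

Fix an agent $i$ of the block, and divide its edges $\{i,j\}$ in $G(k_{c-1})$ into three classes.
\begin{itemize}
\item Edges with $|t_j-t_i|\le1$ contribute at most $\ell^{-2}$ in total, because the degree of $i$ is at most $1$.
\item Edges with $t_j\ge t_i+2$ are all absent from $G(k_{t_i})$, since otherwise $j$ would be reached earlier.
\item Edges with $t_j\le t_i-2$ are all absent from $G(k_{t_i-2})$, since otherwise $i$ would be reached earlier.
\end{itemize}
The rounds $k_{t_i}$ and $k_{t_i-2}$ are within $2\ell$ of $k_{c-1}$, because the block is good.
By \eqref{eq:volatility}, each of the last two classes has total weight at most $\beta_i(2\ell)\le2\beta_i(\ell)$. Thus
\[
\varphi^\top W(k_{c-1})\varphi\le\sum_{i\text{ in the block}}\big(\ell^{-2}+4\beta_i(\ell)\big).
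\]
Add these bounds over the good blocks, which contain at most $m$ agents.
Agents outside $H(\ell)$ have $\beta_i(\ell)\le\ell^{-2}$.
For the others, the values $\beta_i(\ell)$ sum to at most $\Lambda(\ell)/\ell\le T/\ell^2$, by the first condition.
The total is at most $(5m+4T)/\ell^2\le6m/\ell^2$.
So for some good block the left side of \eqref{eq:energy-low} is at most $6m/(3\nu\ell^2)=2m/\chi$.
This contradiction proves \eqref{eq:growth}.

\textit{Counting steps.}
By \eqref{eq:growth}, every $D$ steps either double $|I_t|$ or halve $n-|I_t|$.
By connectivity, after $\lceil T\rceil$ steps we have $|I_t|\ge\min\{n,T\}$.
After $O(\log(2+n/T))$ further periods of $D$ steps at most $T$ agents remain, and they are reached in at most $T$ more steps.
\end{proof}

\subsection{Auxiliary lemmas for Theorem~\ref{thm:mix}}
The first lemma is the standard network coding argument \cite{ho,haeupler}. Theorem~\ref{thm:flood} supplies the cut condition that it needs.

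\begin{lemma}\label{lem:coding}
Line~\ref{line:first} of Algorithm~\ref{alg:mix} can be performed in $T_n$ rounds, and line~\ref{line:last} in $T_n+|H|$ rounds.
Both succeed almost surely, with messages of one vector and at most $T$ scalars.
\end{lemma}

\begin{proof}
For line~\ref{line:first}, every agent attaches an independent uniform tag from $[0,1]$ to its vector and always forwards the pair with the smallest tag it has seen.
By Theorem~\ref{thm:flood}, the pair with the smallest tag overall reaches everybody in $T_n$ rounds.

For line~\ref{line:last}, let $r=|H|$; by \eqref{eq:H}, $r\le T$.
Agent $i\in H$ starts with the packet $(e_i,u_i)\in\R^H\times\R^d$, whose header $e_i$ is a coordinate vector.
In each round every agent sends to all its neighbors one linear combination of the packets that it holds, with fresh independent Gaussian coefficients.
Every packet has the form $(a,\sum_ia_iu_i)$.
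So an agent can recover all $u_i$ as soon as its headers span $\R^H$.

Fix a receiver $v$. Form a directed acyclic graph whose vertices are the $r$ initial packets, the transmissions $(j,k)$ of agent $j$ in round $k$, and a sink.
Draw an arc from a packet or transmission to $(j,k)$ if $j$ holds it before round $k$.
Draw an arc to the sink if $v$ holds it at the end.

Remove fewer than $r$ vertices other than the sink.
Some initial packet remains, and fewer than $r\le T$ rounds contain a removed transmission.
Theorem~\ref{thm:flood}, with these rounds deleted, gives a path from that packet to the sink.
By Menger's theorem, there are $r$ paths from the initial packets to the sink that share no other vertex.
Forwarding along them is a choice of coefficients for which $v$ obtains all initial packets.
Hence some $r\times r$ minor of the headers held by $v$ is a nonzero polynomial in the coefficients.
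It is nonzero almost surely, and there are finitely many receivers.
\end{proof}

\begin{lemma}\label{lem:window}
Let $\sigma=10^{-5}$ and $\eta=1/480$.
Let $B,E_0,\dots,E_{\ell-1}$ be symmetric matrices with $0\preceq E_t\preceq B\preceq I$ and $\norm{E_t}\le2\sigma/\ell^2$.
For a vector $y$ define $s^{-1}=s^0=0$ and
\[
s^{t+1}=2s^t-s^{t-1}+By-(B-E_t)s^t,\qquad \bar s=\frac1{\ell+1}\sum_{t=0}^{\ell}s^t .
\]
Then, with $\psi(\lambda)=\min\{1,\ell^2\lambda\}$,
\[
\sqn{y-\eta\bar s}\le\sqn y-\frac{\ip y{\psi(B)y}}{14400}.
\]
\end{lemma}

\begin{proof}
Write $\lambda\in[0,1]$ as $2-2\cos\phi$ with $0\le\phi\le\pi/3$. Consider the polynomials
\[
U_t(\lambda)=\frac{\sin((t+1)\phi)}{\sin\phi},\qquad \Gamma_t(\lambda)=\sum_{a=0}^{t-1}U_a(\lambda).
\]
We have $|U_t|\le t+1$, so $\sum_{a<t}|U_a|\le\ell^2$ for $t\le\ell$.
Summing the sines gives $\lambda\Gamma_t=1-\cos((t+\frac12)\phi)/\cos(\phi/2)$, which has modulus at most $3$.
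Consequently, for $t\le\ell$,
\begin{equation}\label{eq:Gamma}
|\lambda\Gamma_t|\le3\psi,\qquad\lambda\Gamma_t^2\le3\ell^2\psi .
\end{equation}
Summing once more gives
\[
\rho(\lambda):=\frac1{\ell+1}\sum_{t=0}^\ell\lambda\Gamma_t=1-\frac{U_\ell}{\ell+1}=\frac1{\ell+1}\sum_{a=0}^\ell\big(1-\cos((\ell-2a)\phi)\big).
\]
If $\ell\phi\le\pi$, use $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$ and $\phi^2\ge\lambda$. This gives $\rho\ge2\ell^2\lambda/(3\pi^2)$.
If $\ell\phi>\pi$, then $(\ell+1)\sin\phi>2$ and $\rho\ge1/2$.
In both cases $\rho\ge\psi/15$.

Put $\cE=\ip y{\psi(B)y}$. Since $U_{t+1}=(2-\lambda)U_t-U_{t-1}$, the iterates satisfy
\begin{equation}\label{eq:duhamel}
s^t=\Gamma_t(B)By+\sum_{a=0}^{t-1}U_{t-1-a}(B)E_as^a .
\end{equation}
Let $\Delta=\max_{t\le\ell}\norm{s^t}$.
By \eqref{eq:Gamma} and $\psi^2\le\psi$ we get $\Delta\le3\sqrt\cE+2\sigma\Delta$, so $\Delta\le4\sqrt\cE$.
Averaging \eqref{eq:duhamel} over $t$ gives
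\[
\ip y{\bar s}=\ip y{\rho(B)y}+\frac1{\ell+1}\sum_{a=0}^{\ell-1}\ip{\Gamma_{\ell-a}(B)y}{E_as^a}.
\]
Apply the Cauchy--Schwarz inequality for the form $E_a$, and use $E_a\preceq B$ in the first factor.
Each inner product in the sum has modulus at most
\[
\ip y{B\Gamma_{\ell-a}(B)^2y}^{1/2}\,\norm{E_a}^{1/2}\Delta\le4\sqrt{6\sigma}\,\cE\le\cE/30 .
\]
Thus $\ip y{\bar s}\ge\cE/30$, and
$\sqn{y-\eta\bar s}\le\sqn y-\eta\cE/15+16\eta^2\cE=\sqn y-\cE/14400$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}
\begin{proof}
The windows take $K\ell=O(T)$ rounds with one vector per message. Lemma~\ref{lem:coding} accounts for the remaining communication.

The columns of a Laplacian sum to zero, so the components of every $\bs^t$ sum to zero.
Hence $\sum_iu_i=\sum_iv_i-nc$.
The components of the output sum to $\sum_{i\notin H}u_i+nc+h=\sum_iv_i$.

Consider window $j$, which starts in round $k$, and put
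\[
\by^j=Z\bu^j,\qquad B=\sigma ZW(k)Z,\qquad E_t=\sigma Z\big(W(k)-W(k,k+t)\big)Z .
\]
The matrix in parentheses is the Laplacian with weights $(w_{ii'}(k)-w_{ii'}(k+t))_+$. Therefore $0\preceq E_t\preceq B\preceq I$.
For $t<\ell$, its degree at an agent $i\notin H$ is at most $\beta_i(\ell)\le\ell^{-2}$.
Gershgorin's theorem gives $\norm{E_t}\le2\sigma/\ell^2$.
The vectors $Z\bs^t$ obey the recursion of Lemma~\ref{lem:window} with $y=\by^j$, so
\[
\sqn{\by^{j+1}}\le\sqn{\by^j}-\ip{\by^j}{\psi(B)\by^j}/14400 .
\]
Split $\by^j=\by'+\by''$ into its components on the eigenvalues of $B$ that are at most $\ell^{-2}$ and greater than $\ell^{-2}$.
Since $B$ commutes with $Z$, we have $Z\by'=\by'$.
Using \eqref{eq:spectrum} and $\ell^2\le\chi$, we obtain
\[
\ip{\by^j}{\psi(B)\by^j}=\sigma\ell^2\ip{\by'}{W(k)\by'}+\sqn{\by''}
\ge\frac{\sigma\ell^2}{\chi}\big(\sqn{P\by'}+\sqn{P\by''}\big)\ge\frac{\sigma\ell^2}{2\chi}\sqn{P\by^j}.
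\]
Summing over the windows and using convexity, we get
\[
\sqn{P\Phi(\bv)}=\sqn{PZ\bu}\le\frac1K\sum_{j=0}^{K-1}\sqn{P\by^j}\le\frac{28800}{\sigma C}\sqn{\bu^0}.
\]
For uniform $J$ we have $\E\sqn{\bu^0}=\E\sum_i\sqn{v_i-v_J}=2\sqn{P\bv}$. This proves the contraction for large $C$.

If $H$ is empty, then $Z=I$ and the output does not depend on $c$.
We may then take $c$ equal to the mean of the $v_i$ in the analysis, which gives $\bu^0=P\bv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For the analysis, shift the coordinates and the objective so that $\bx^*=0$ and $F(0)=0$.
The feasible set becomes the subspace $\cK=\{\one\otimes x:x\in\ker A\}$, and $\nabla F(0)\perp\cK$.
A bar denotes the projection onto $\cK$, and $Q$ is the projector onto $\cK^\perp$.

\textit{The procedure $\Pi$.}
The vector $Q\bx$ is the orthogonal sum of $P\bx$ and of the part of the mean of $\bx$ orthogonal to $\ker A$.
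The procedure $\Phi$ preserves the mean and contracts the first part.
The local map is now linear, symmetric and nonexpansive. It fixes $\ker A$ and contracts the second part by the factor $1/30$. Hence
\begin{equation}\label{eq:Pi}
\overline{\Pi(\bx)}=\bar\bx,\qquad\E\sqn{Q\Pi(\bx)}\le\tfrac1{900}\sqn{Q\bx}.
\end{equation}
By induction, $\bar\bp^t=0$ and $\bar\bx^{t+1}=\bar\by^t-\gamma\bar\bg^t$.

\textit{The feasible component.}
Define
\begin{gather*}
a_t=D_F(\bar\bx^t,\by^t),\qquad c_{t+1}=D_F(\bar\bx^{t+1},\by^t),\\
\bz^t=\bar\bx^t+\tfrac{1-\tau}\tau(\bar\bx^t-\bar\bx^{t-1}),\qquad\Psi_t=F(\bar\bx^t)+\tfrac\mu2\sqn{\bz^t}.
\end{gather*}
For $\bw\in\cK$ we have
\[
F(\bar\bx^{t+1})-F(\bw)=\ip{\bar\bg^t}{\bar\by^t-\bw}-\gamma\sqn{\bar\bg^t}+c_{t+1}-D_F(\bw,\by^t).
\]
Smoothness gives $2c_{t+1}\le\frac\gamma2\sqn{\bar\bg^t}+L\sqn{Q\by^t}$. Therefore
\begin{equation}\label{eq:descent}
F(\bar\bx^{t+1})+c_{t+1}\le F(\bw)-D_F(\bw,\by^t)+\ip{\bar\bg^t}{\bar\by^t-\bw}-\tfrac\gamma2\sqn{\bar\bg^t}+L\sqn{Q\by^t}.
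\end{equation}
Let $\bs=(1-\tau)\bz^t+\tau\bar\by^t$.
The definitions give $\bar\by^t-(1-\tau)\bar\bx^t=\tau\bs$ and $\bz^{t+1}=\bs-\frac\gamma\tau\bar\bg^t$.
Since $\tau^2=\gamma\mu$,
\[
\tfrac\mu2\sqn{\bz^{t+1}}\le(1-\tau)\tfrac\mu2\sqn{\bz^t}+\tau\tfrac\mu2\sqn{\bar\by^t}-\tau\ip{\bar\bg^t}{\bs}+\tfrac\gamma2\sqn{\bar\bg^t}.
\]
Add to this \eqref{eq:descent} for $\bw=\bar\bx^t$ with weight $1-\tau$, and for $\bw=0$ with weight $\tau$.
Using $D_F(0,\by^t)\ge\frac\mu2\sqn{\bar\by^t}$ and $\tau\le1/2$, we obtain
\begin{equation}\label{eq:Psi}
\Psi_{t+1}+c_{t+1}\le(1-\tau)\Psi_t-\tfrac12a_t+L\sqn{Q\by^t}.
\end{equation}

\textit{The infeasible component.}
Let $e_t=\norm{Q\bx^t}$. Then $\sqn{Q\by^t}\le5(e_t^2+e_{t-1}^2)$.
For $t\ge1$ the argument of $\Pi$ equals $\bx^t+\by^t-\by^{t-1}-\gamma(\bg^t-\bg^{t-1})$.
Its projection onto $\cK^\perp$ has norm at most
\[
3e_t+3e_{t-1}+e_{t-2}+\gamma\norm{\bg^t-\bg^{t-1}}.
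\]
Comparing both gradients with $\nabla F(\bar\bx^t)$ in \eqref{eq:coco} gives $\sqn{\bg^t-\bg^{t-1}}\le4L(a_t+c_t)$.
Let $\E_t$ be the expectation over the call of $\Pi$ in iteration $t$.
By \eqref{eq:Pi}, the Cauchy--Schwarz inequality and $44\cdot20\le900$,
\begin{equation}\label{eq:e}
44\,\E_te_{t+1}^2\le e_t^2+e_{t-1}^2+e_{t-2}^2+\frac{a_t+c_t}{4L}.
\end{equation}

\textit{The Lyapunov function.}
Put $\Upsilon_t=\Psi_t+c_t+L(44e_t^2+16e_{t-1}^2+2e_{t-2}^2)$.
For $t\ge1$, inequalities \eqref{eq:Psi} and \eqref{eq:e} give
\[
\E_t\Upsilon_{t+1}\le(1-\tau)\Psi_t+\tfrac14c_t+L(22e_t^2+8e_{t-1}^2+e_{t-2}^2)\le(1-\tau)\Upsilon_t .
\]
In the shifted coordinates $\norm{\bx^0}\le R$ and $\norm{\bx^0-\gamma\bg^0}\le2R$.
So $\E\sqn{\bx^1}\le4R^2$ and $\norm{\bz^1}\le3R/\tau$.
Together with $F(\bar\bx^1)\le\frac L2\sqn{\bar\bx^1}$ and $\mu/\tau^2=4L$, this gives $\E\Upsilon_1=O(LR^2)$.
Strong convexity gives $\frac\mu2\sqn{\bx^t}\le\Upsilon_t$. In the original coordinates,
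\[
\E\sqn{\bx^N-\bx^*}\le O(\kappa)\Big(1-\frac1{2\sqrt\kappa}\Big)^{N-1}R^2 .
\]
Thus $N=O(\sqrt\kappa\log(\kappa/\eps))$ iterations suffice.
Each uses one gradient evaluation, one call of Algorithm~\ref{alg:mix} and $O(\sqrt{\chi_A})$ multiplications by $A^\top A$.
Theorem~\ref{thm:mix} gives the stated counts.
\end{proof}

\end{document}
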